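# The Price of Never Losing to UCB in Structured Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study structured stochastic bandits under a *safety* requirement: on every instance, the regret must stay within a factor $C$ of the regret bound of vanilla UCB. Degenne, Shao and Koolen (2020) observe such behaviour for their structure adaptive algorithms. They leave open how to shorten the initial phase, exponentially long in their bounds, during which the structure brings no gain.

We show that safety makes this phase unavoidable. On a three-armed linear bandit with Graves–Lai constant $V$, the best safe regret settles at order $V\ln T$ only from horizon $V^{\Theta(V/C)}$ on, whereas an unsafe algorithm has such regret at every horizon. The lower bound follows an explicit trade-off curve, which is attained with the exact constant. For every linear structure, we then give matching instance-wise bounds on the best safe regret, up to $\ln^{3/2}T$ and polynomial factors in the number of arms, in the regret and in $C$.

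## 1 Introduction

In a stochastic bandit, a learner pulls one of $K$ arms in each of $T$ rounds and tries to earn as much as the best arm would. Without prior knowledge, index policies such as UCB (Auer et al., 2002) achieve the logarithmic regret that Lai and Robbins (1985) proved necessary. When the means obey known constraints, the optimal coefficient of $\ln T$ is given by the program of Graves and Lai (1997). It can be far smaller, because a clearly bad arm may cheaply reveal which of two good arms is better.

Degenne et al. (2020) reach this coefficient with iterative saddle-point solvers. In their experiments, the OSSB algorithm of Combes et al. (2017) often exploits the structure sooner but can be much worse than UCB. Their own algorithms stay comparable to UCB but adapt late. They point out that their bounds allow an initial phase of exponential length, and they ask for a characterisation of the problems on which adaptation happens at small horizons.

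We prove that the trade-off between safety and early adaptation binds every algorithm. For safe algorithms on linear structures, we also give the requested characterisation.

### 1.1 Structured bandits and safe algorithms

Arm $k$ has rewards $\mathcal N(\xi^k,1)$, where $\xi$ belongs to a known structure $\mathcal M\subseteq[-2,2]^K$. We write $d(u,v)=(u-v)^2/2$. The structure is *linear* if $\mathcal M=\mathcal H\cap[-2,2]^K$ for a subspace $\mathcal H$ of dimension at least two.

Algorithms may randomise and may know the horizon $T\ge\max\{K,3\}$. We set $L=\ln T$. With gaps $\Delta^k(\xi)=\max_j\xi^j-\xi^k$ and pull counts $N_T^k$, the expected regret is $R_T(\xi)=\sum_k\Delta^k(\xi)\,\mathbb E_\xi N_T^k$. The letter $c$ and the symbol $\lesssim$ refer to universal constants.

Throughout, $\mu\in\mathcal M$ is an instance with a unique best arm $*$, gaps $\Delta^k$ and smallest positive gap $\Delta_{\min}$. For any vector $\nu$, the symbol $\nu^*$ denotes its coordinate at that arm. The Graves–Lai constant of $\mu$ is

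$$V=\inf_{N\ge0}\Big\{\sum_{k\ne*}N^k\Delta^k\ :\ \sum_{k\ne*}N^kd(\mu^k,\lambda^k)\ge1\ \text{ for all }\lambda\in\Lambda\Big\},$$

where $\Lambda=\{\lambda\in\mathcal M:\lambda^*=\mu^*\le\max_{k\ne*}\lambda^k\}$.

UCB pulls a suboptimal arm at most $3+16L/\Delta^k(\xi)^2$ times in expectation (Lattimore and Szepesvári, 2020, proof of Theorem 7.1), and never more than $T$ times. Its regret is therefore at most $64\,U_T(\xi)$, where

$$U_T(\xi)=\sum_{k:\,\Delta^k(\xi)>0}\min\Big\{T\Delta^k(\xi),\ \frac{L}{\Delta^k(\xi)}\Big\}.$$

**Definition 1.** For $C\ge1$, an algorithm is *$C$-safe* if $R_T(\xi)\le C\,U_T(\xi)$ for all $\xi\in\mathcal M$.

An algorithm that is within a factor $A$ of UCB on every instance is thus $64A$-safe. Safety is required only inside $\mathcal M$ and only at the horizon $T$. Since $R_T$ and $U_T$ are continuous, it extends to the closure of $\mathcal M$. Excluding tied instances, as Degenne et al. do, therefore changes nothing in our examples.

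Most of our results concern horizons beyond a polynomial threshold,

$$T\ge(16CK/\Delta_{\min})^6. \tag{1}$$

This implies $L\le T^{1/3}$ and $T\Delta_{\min}^2\ge16L$. We have not optimised exponents or constants in such side conditions.

### 1.2 Contributions

- We prove a finite-time lower bound for safe algorithms on any structure (Theorem 1). Its shape and its constant cannot be improved (Proposition 2).
- We give one safe algorithm that matches this bound on every linear structure, up to the factors stated in the abstract (Theorem 2).
- With three arms, safety forces a wait of $V^{\Theta(V/C)}$ rounds on a linear structure (Corollary 1). On a non-linear structure it forces a wait exponential in $1/\Delta_{\min}$, even with $V$ fixed (Proposition 3). In both cases an unsafe algorithm does not wait at all.

We do not claim that the algorithms of Degenne et al. are safe, since their claim is empirical. Our results show that no modification of them can be both safe and quick to adapt.

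### 1.3 Related work on finite-time adaptation

Our three-armed geometry is that of Lattimore and Szepesvári (2017), who used it to show that optimism is asymptotically suboptimal. The closest observation to ours is by Jun and Zhang (2020): an oracle that follows the Graves–Lai allocation can lose to UCB at finite horizons. That statement concerns one strategy, while ours concerns all of them.

Tirinzoni et al. (2020) and Kirschner et al. (2021) combine asymptotic optimality with nearly minimax regret in linear bandits. A minimax guarantee does not protect the instances on which UCB does especially well, and these drive our bound.

Wagenmaker and Foster (2023) give lower bounds on the cost of *learning* the optimal allocation. Our obstruction is different, since it appears where regret of order $V\ln T$ is achievable from the start. For unstructured bandits, Garivier et al. (2019) study the initial phase, and Lattimore (2015) studies trade-offs between regret guarantees.

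We borrow two ideas. Switching between two experiments at a likelihood-ratio threshold, which underlies Lemma 2 and Proposition 2, goes back to the two-armed problem of Feldman (1962). Our algorithm combines phased elimination (Auer and Ortner, 2010) with exploration weighted by estimated gaps, in the spirit of Wagenmaker et al. (2021). Its new ingredient is the veto that limits this exploration.

## 2 Algorithm and Results

### 2.1 Finite-Time Lower Bound

The Graves–Lai bound compares $\mu$ with instances on which arm $*$ loses. We compare it with instances on which arm $*$ ties. UCB pays almost nothing for tied arms, so its regret there can be very small. Until a safe algorithm has ruled out the tie, it cannot afford many pulls of a costly informative arm.

**Definition 2.** A *decoy* for $\mu$ is an instance $\nu\in\mathcal M$ such that

$$\nu^*=\mu^*,\qquad \Big|\max_{k\ne*}\nu^k-\mu^*\Big|\le\frac{\Delta_{\min}}4,\qquad 2\nu-\mu\in\mathcal M .$$

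Its set of tied arms is $D=\{k\ne*:\nu^k\ge\mu^*-\Delta_{\min}/4\}$. Its two rates are

$$a(\nu)=\max_{k\in D}\frac{d(\mu^k,\nu^k)}{\Delta^k},\qquad b(\nu)=\max_{k\notin D\cup\{*\}}\frac{d(\mu^k,\nu^k)}{\Delta^k(\nu)},$$

where an empty maximum is zero.

Both rates measure information per unit of regret, like the payoff in the game of Degenne et al. The tied arms are charged their regret under $\mu$, and the other arms their regret under $\nu$. Directly from the definition,

$$\tfrac14\max_{k\in D}\Delta^k\le a(\nu)\le\tfrac{25}{32}\max_{k\in D}\Delta^k. \tag{2}$$

The trade-off between the two sources of information is the decreasing function

$$\psi(z)=\begin{cases}1+\ln(1/z),&0<z\le1,\\ e^{1-z},&z\ge1.\end{cases}$$

**Theorem 1.** *Let $\mathcal M$ be any structure, assume (1) and set $\eta=T^{-1/144}$. For every $C$-safe algorithm and every decoy $\nu$,*

$$R_T(\mu)\ \ge\ \frac{\psi(z\vee\eta^2)-2\eta}{a(\nu)},\qquad\text{where } z=C\,U_T(\nu)\,b(\nu).$$

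Here $z$ is the information that safety allows the algorithm to buy from the untied arms under $\nu$. Under $\mu$, it must then buy about $\psi(z)$ from the tied arms, at price $1/a(\nu)$. The proof is in Appendix A.

### 2.2 Exploration with a Veto

Our algorithm runs an elimination procedure that ignores the structure. In addition, it spends a regret budget of order $B$ on each eliminated arm. It doubles $B$ unless some instance that fits the data could not afford the increase.

Let $\bar X^k(n)$ be the average of the first $\lceil n\rceil$ rewards of arm $k$, and let $N^k$ be its current number of pulls. We use the grid $\mathcal G=\{2^iL:i\ge-1\}\cap(0,T]$. The *plausible* instances are

$$\mathcal P=\{\nu\in\mathcal M:\ n(\nu^k-\bar X^k(n))^2\le8L\ \text{ for all }k\text{ and all }n\in\mathcal G\text{ with }n\le N^k\}.$$

Each arm carries a gap estimate $g^k$. Let $\gamma>0$ be a parameter and let $\beta=2+2\ln(4KL)$. An instance $\nu\in\mathcal P$ *vetoes* if

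$$\gamma U_T(\nu)\le B\quad\text{and}\quad \gamma U_T(\nu)\,\big(\nu^k-\bar X^k(B/g^k)\big)^2\le\beta g^k\ \text{ for all }k. \tag{3}$$

**Algorithm 1.** Start with all arms active and $B=L$. Run the following phase for $\varepsilon=2,1,\frac12,\dots$, stopping after $T$ rounds.

1. *Eliminate.* For each active arm, set $g^k=\varepsilon$ and pull it until $N^k\ge n$, where $n=2^{11}L/\varepsilon^2$. Deactivate the arms whose $\bar X^k(n)$ is more than $\varepsilon$ below the largest such average among active arms.
2. *Explore.* Pull every arm $k$ until $N^k\ge B/g^k$. If $B<L/(K\varepsilon)$ and no instance vetoes, double $B$ and repeat this step.
3. *Test.* If some arm is optimal in every $\nu\in\mathcal P$, commit to it for all remaining rounds.

**Proposition 1.** *On any structure, Algorithm 1 is $(c+24K\gamma)$-safe. If vetoes are ignored, it satisfies instead, at every horizon:*

1. $R_T(\mu)\lesssim\sum_{k\ne*}L/\Delta^k$;
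2. $R_T(\mu)\lesssim K^2VL$, *when $\mathcal M$ is linear and $\mu\in[0,1]^K$.*

Thus matching the untruncated bound $\sum_kL/\Delta^k$, essentially the sub-UCB property of Lattimore (2018), causes no delay. The delay comes from matching the regret that UCB actually incurs.

### 2.3 Main Result

For $s>0$, define the *toll*

$$\Gamma_T(\mu,s)=\sup\Big\{\frac{e^{-s\,U_T(\nu)b(\nu)}}{a(\nu)}\ :\ \nu\text{ a decoy with }a(\nu)<\frac1{4V}\Big\},$$

where an empty supremum is zero.

**Theorem 2.** *There is a universal constant $c$ such that the following holds. Let $\mathcal M$ be linear, let $C\ge c$, and let $\mu\in\mathcal M\cap[0,1]^K$ satisfy (1).*

*(a) Every $C$-safe algorithm has*
$$R_T(\mu)\ge\frac1c\Big(V\ln T+\Gamma_T(\mu,24C)\Big).$$

*(b) Algorithm 1 with $\gamma=C/(48K)$ is $C$-safe and has*
$$R_T(\mu)\le c\Big(K^2V\ln T+(K\ln T)^{3/2}\,\Gamma_T\big(\mu,\tfrac{C}{cK}\big)\Big).$$

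*(c) For all $s>0$, $\ \Gamma_T(\mu,s)\le\dfrac4{\Delta_{\min}}\,T^{-s/(21V)}$.*

The lower bound covers algorithms tuned to $\mu$, while Algorithm 1 does not depend on $\mu$. Up to the displayed factors, safe adaptation is possible at horizon $T$ exactly when the toll is below $V\ln T$. Parts (a) and (c) are proved in Appendix A, and part (b) and Proposition 1 in Appendix B.

## 3 Examples

Proofs for this section are in Appendix C.

**A linear bandit in the plane.** For $0<\alpha\le x\le1/4$, take the arms $(1,0)$, $(1,-\alpha)$, $(0,1)$ and the parameter $(1,x)$. That is,

$$\mathcal H=\{\xi:\xi^1-\xi^2=\alpha\xi^3\},\qquad\mu=(1,1-\delta,x),\qquad\delta=\alpha x .$$

The binding element of $\Lambda$ is $\nu=(1,1,0)$. Arm 3 refutes it most cheaply, so $V=2(1-x)/x^2$ however small $\delta$ is.

The same $\nu$ is a decoy, with $U_T(\nu)=L$, $a(\nu)=\delta/2$ and $b(\nu)=x^2/2\le1/V$. Under (1), Theorem 1 gives

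$$R_T(\mu)\ge\frac2\delta\Big[\psi\Big(\frac{C\ln T}V\vee\eta^2\Big)-2\eta\Big]. \tag{4}$$

The main term is at least $2/\delta$ until $T=e^{V/C}$, and then decays as $T^{-C/V}$. By Theorem 2(c), no linear instance has a slower order of decay.

**Corollary 1.** *Let $\alpha=x^5$, with $x$ below a universal constant, and let $1\le C\le V/200$.*

1. *If $(16CV^3)^6\le T\le V^{V/(2C)}$, every $C$-safe algorithm has $R_T(\mu)\ge\dfrac{\sqrt V}{4\ln V}\cdot V\ln T$.*
2. *If $C\ge c$ and $T\ge V^{cV/C}$, some $C$-safe algorithm has $R_T(\mu)\lesssim V\ln T$.*
3. *Algorithm 1 without vetoes has $R_T(\mu)\lesssim V\ln T$ at every horizon.*

The curve in (4) is exact.

**Proposition 2.** *Let $\alpha=x^5$. Consider a sequence of problems satisfying (1) along which $x\to0$, $C\to\infty$ and $C\ln T/V\to z\in(0,\infty)$. The infimum of $R_T(\mu)$ over $C$-safe algorithms is $(\psi(z)+o(1))\,2/\delta$.*

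One such sequence is $C=1/x$ and $T=\lceil e^{2z/x}\rceil$.

**A non-linear structure.** Suppose we know only that arm 3 has a positive mean exactly when arm 1 beats arm 2:

$$\mathcal M=\{\xi\in[-2,2]^3:(\xi^1-\xi^2)\,\xi^3>0\}.$$

For $\mu=(1,1-\delta,x)$ with $0<x\le1/4$ and $0<\delta\le x^2$, we again have $V=2(1-x)/x^2$. Here the cost of safety does not decay at all.

**Proposition 3.** *If $V\ge400C$, then at every horizon satisfying (1), every $C$-safe algorithm has $R_T(\mu)\ge1/(16\delta)$. Algorithm 1 without vetoes has $R_T(\mu)\lesssim V\ln T$.*

At these horizons, a safe algorithm therefore needs $\ln T\gtrsim1/(V\delta)$ to have regret of order $V\ln T$.

## 4 Open Questions in Safe Adaptation

Algorithm 1 knows the horizon and loses factors of $K$, and we make no claim about the cost of computing its veto. It would be useful to add such a veto to the saddle-point algorithms of Degenne et al., while keeping their exact asymptotic constant and their oracle efficiency.

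Theorem 2 uses linearity to reflect $\mu$ through a tie. Proposition 3 shows that other structures contain further obstructions. We do not know a formula for the best safe regret on a general structure.

## A Lower Bound Proofs

Let $\mathbb P_\xi$ be the law of the arms $k_t$ and rewards $X_t$ for $t\le T$, and let $\rho(\xi,\xi')=\int\sqrt{d\mathbb P_\xi\,d\mathbb P_{\xi'}}$. Given $h\in\mathbb R^K$, the density of $\mathbb P_{\mu+uh}$ with respect to $\mathbb P_\mu$ is

$$Z_u=e^{uS-u^2J},\qquad S=\sum_th^{k_t}(X_t-\mu^{k_t}),\qquad J=\tfrac12\sum_kN_T^k(h^k)^2. \tag{5}$$

### A.1 A safe algorithm must detect the tie

**Lemma 1.** *Assume (1) and let the algorithm be $C$-safe. If $\lambda\in\mathcal M$ has $\Delta^*(\lambda)\ge\Delta_{\min}/2$, then $\rho(\mu,\lambda)\le T^{-1/12}$ and $\rho\big(\mu,\frac{\mu+\lambda}2\big)\le T^{-1/72}$.*

*Proof.* Let $A=\{N_T^*\ge T/2\}$. Since $U_T\le K\sqrt{TL}$, Markov's inequality bounds both $\mathbb P_\mu(A^c)$ and $\mathbb P_\lambda(A)$ by

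$$p=\frac{4CK}{\Delta_{\min}}\sqrt{\frac LT}\le\frac14T^{-1/6}.$$

Cauchy–Schwarz on $A$ and on $A^c$ gives $\rho(\mu,\lambda)\le2\sqrt p\le T^{-1/12}$.

Now take $h=(\lambda-\mu)/2$ in (5). Then

$$Z_1^{1/2}\le e^{S/2-7J/15}=\big(Z_2^{1/2}\big)^{1/6}Z_{2/5}^{5/6}.$$

Hölder's inequality and $\mathbb E_\mu Z_{2/5}=1$ give $\rho(\mu,\mu+h)\le\rho(\mu,\lambda)^{1/6}$. ∎

### A.2 The trade-off curve

**Lemma 2.** *Fix any algorithm, any $\nu\in\mathbb R^K$ and any $D\subseteq[K]$. Let $d_k=d(\mu^k,\nu^k)$ and*

$$I_\mu=\sum_{k\in D}d_k\,\mathbb E_\mu N_T^k,\qquad I_\nu=\sum_{k\notin D}d_k\,\mathbb E_\nu N_T^k .$$

*If $\rho(\mu,\nu)\le\eta^2$ with $0<\eta\le1$, then $I_\mu\ge\psi(z)-2\eta$ for every $z\ge I_\nu\vee\eta^2$.*

*Proof.* Let $f(w)=\min\{1,e^{-w}\}$ and

$$F(w)=\begin{cases}2-w,&w\le0,\\(2+w)e^{-w},&w\ge0.\end{cases}$$

The function $F$ is $C^2$ with bounded first and second derivatives. It satisfies $F''+F'=-f$ and $F(w)\le2e^{-w/2}$.

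Let $W$ be a Brownian motion with drift 1 and variance 2 per unit time, started at $w$. Since $\mathbb Ee^{-W_s}=e^{-w}$, Jensen's inequality gives $\mathbb Ef(W_s)\le f(w)$. By Itô's formula, for all $r\ge0$,

$$F(w)-\mathbb EF(W_r)=\int_0^r\mathbb Ef(W_s)\,ds\le rf(w). \tag{6}$$

Let $\ell_t$ be the log-likelihood ratio of $\mu$ against $\nu$ after $t$ rounds. Under $\mathbb P_\mu$, given the past and $k_t$, its increment is $\mathcal N(d_{k_t},2d_{k_t})$. Fix $\theta\in\mathbb R$, apply (6) with $w=\ell_{t-1}-\theta$ and $r=d_{k_t}$, and sum over $t$:

$$F(-\theta)-\mathbb E_\mu F(\ell_T-\theta)\le\mathbb E_\mu\sum_td_{k_t}f(\ell_{t-1}-\theta)\le I_\mu+e^\theta I_\nu .$$

For the last step, we bound $f$ by 1 when $k_t\in D$ and by $e^{\theta-\ell_{t-1}}$ otherwise. The factor $e^{-\ell_{t-1}}$ changes the measure to $\mathbb P_\nu$.

Since $\mathbb E_\mu e^{-\ell_T/2}=\rho(\mu,\nu)$, we obtain

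$$I_\mu\ge F(-\theta)-e^\theta z-2e^{\theta/2}\eta^2 .$$

Take $\theta=\ln(1/z)$ if $z\le1$, and $\theta=1-z$ otherwise. In both cases $F(-\theta)-e^\theta z=\psi(z)$ and $e^{\theta/2}\le1/\eta$. ∎

*Proof of Theorem 1.* The instance $\lambda=2\nu-\mu$ has $\lambda^*=\mu^*$ and $\lambda^k\ge\mu^*+\Delta_{\min}/2$ for $k\in D$. Lemma 1 therefore gives $\rho(\mu,\nu)\le\eta^2$. We have $I_\mu\le a(\nu)R_T(\mu)$. Since $d_*=0$, we also have $I_\nu\le b(\nu)R_T(\nu)\le C\,U_T(\nu)b(\nu)$. Lemma 2 concludes. ∎

### A.3 Linear structures

From the definition of $V$,

$$\frac1V\le\max_{k\ne*}\frac{d(\mu^k,\lambda^k)}{\Delta^k}\qquad\text{for every }\lambda\in\Lambda. \tag{7}$$

Let $\mathcal M$ be linear and $\mu\in[0,1]^K$. For a non-zero $h\in\mathcal H$ with $h^*=0$, set

$$\bar h=\pm\frac{h}{\max_{k\ne*}|h^k|/\Delta^k},$$

with the sign chosen so that $\bar h^j=\Delta^j$ for some $j\ne*$. Then $|\bar h^k|\le\Delta^k$ for all $k$, $\mu+\bar h\in\Lambda$ and $\mu+2\bar h\in\mathcal M$. If $h^j\ge\Delta^j$ for some $j\ne*$, then also $|\bar h^k|\le|h^k|$ for all $k$.

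Some non-zero $h\in\mathcal H$ has $h^*=0$, because $\dim\mathcal H\ge2$. Applying (7) to $\mu+\bar h$ gives

$$V\ge\frac2{\max_k\Delta^k}\ge\frac2{\mu^*}\ge2. \tag{8}$$

*Proof of Theorem 2(a).* Let $\lambda\in\Lambda$ and $h=\lambda-\mu$. Lemma 1 applies to $\mu+2\bar h$. By the chain rule and Jensen's inequality,

$$4\sum_kd(\mu^k,\lambda^k)\,\mathbb E_\mu N_T^k\ge\mathrm{KL}(\mathbb P_\mu,\mathbb P_{\mu+2\bar h})\ge-2\ln\rho(\mu,\mu+2\bar h)\ge\frac L6 .$$

Hence $24\,\mathbb E_\mu N_T/L$ is feasible in the definition of $V$, and $R_T(\mu)\ge VL/24$.

Now let $\nu$ be a decoy and $z=C\,U_T(\nu)b(\nu)$. Note that $\psi(z\vee\eta^2)\ge e^{-z}$. If $e^{-z}\ge4\eta$, Theorem 1 gives $R_T(\mu)\ge e^{-z}/(2a(\nu))$. Otherwise, by (2), (1) and (8),

$$\frac{e^{-24z}}{a(\nu)}\le4^{24}\,T^{-1/6}\frac4{\Delta_{\min}}\le4^{24}\lesssim VL .$$

In both cases $e^{-24z}/a(\nu)\lesssim R_T(\mu)$. ∎

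*Proof of Theorem 2(c).* Let $\nu$ be a decoy with $a(\nu)<1/(4V)$, and let $h=\nu-\mu$. Apply (7) to $2\nu-\mu\in\Lambda$. Some arm $k\ne*$ has $(h^k)^2\ge\Delta^k/(2V)$, and the bound on $a(\nu)$ forces $k\notin D$. For this arm,

$$\tfrac14\Delta_{\min}\le\Delta^k(\nu)\le\tfrac94\max\{\Delta^k,|h^k|\}.$$

The left inequality and (1) show that arm $k$ contributes $L/\Delta^k(\nu)$ to $U_T(\nu)$. Therefore

$$U_T(\nu)b(\nu)\ge\frac{L\,(h^k)^2}{2\Delta^k(\nu)^2}\ge\frac{8L}{81}\min\Big\{1,\frac1{2V\Delta^k}\Big\}\ge\frac L{21V}.$$

Finally, $1/a(\nu)\le4/\Delta_{\min}$ by (2). ∎

## B Regret Bound Proofs

### B.1 Concentration and invariants

Let $\xi\in\mathcal M$ be the true instance and $U=U_T(\xi)$. Draw all rewards in advance and define

$$\zeta=\max_{k,\ n\in\mathcal G}\sqrt n\,|\bar X^k(n)-\xi^k| .$$

There are at most $4KL$ terms, so $\mathbb P(\zeta^2>u)\le4KL\,e^{-u/2}$. Integrating gives

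$$\mathbb E\zeta^2\le\beta,\qquad\mathbb E\,e^{(\beta+\zeta^2)/8}\lesssim\sqrt{KL}. \tag{9}$$

The event $\{\zeta^2>8L\}$ has probability at most $4/T^2$. It contributes at most $4\max_k\Delta^k(\xi)/T\lesssim\min\{1,U\}$ to the regret. We work on its complement from now on. There $\xi\in\mathcal P$ at all times, so a commitment is always to an optimal arm.

At sample size $2^{11}L/\varepsilon^2$, the intervals defining $\mathcal P$ have radius $\varepsilon/16$. The following therefore hold after step 1 of phase $\varepsilon$.

- **(I1)** Every inactive arm has $\Delta^k(\nu)>\frac78g^k$ for all $\nu\in\mathcal P$. In particular, the optimal arms of plausible instances are active.
- **(I2)** Every active arm has $\Delta^k(\xi)\le\frac98\varepsilon$. Using this in the preceding phase, or $\Delta^k(\xi)\le4$ in the first one, every arm has $\Delta^k(\xi)\le3g^k$ as soon as $g^k$ is set.
- **(I3)** Every $\nu\in\mathcal P$ has $|\nu^k-\xi^k|\le g^k/8$ for all $k$. After the pulls of step 2, it also has $(\nu^k-\xi^k)^2\le32Lg^k/B$.

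We always have $B\le\max\{L,2L/(K\varepsilon)\}\le2L/\varepsilon$, so step 2 pulls only inactive arms. Over the whole run, step 2 spends at most $3g^k\lceil B/g^k\rceil\le6B$ regret on each of them. Step 1 spends $\lesssim L/g^k$ on arm $k$. Hence

$$\text{the regret up to the end of phase }\varepsilon\text{ is }\lesssim KL/\varepsilon. \tag{10}$$

### B.2 Safety

By (I2), step 1 pulls a suboptimal arm $k$ at most $\min\{T,cL/\Delta^k(\xi)^2\}$ times. Its total regret is therefore $\lesssim U$.

An inactive arm has been pulled at least $L/\Delta^k(\xi)^2$ times, by (I1). It thus contributes $L/\Delta^k(\xi)\ge L/4$ to $U$, and there are at most $4U/L$ inactive arms.

By (3), the true instance vetoes whenever $B\ge\gamma U\max\{1,\zeta^2/\beta\}$. So at all times

$$B\le L+2\gamma U(1+\zeta^2/\beta).$$

By (9), the expected regret of step 2 is at most $24U+24K\gamma U$. This proves the safety claim of Proposition 1.

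From here on $\xi=\mu$. If phase $\varepsilon$ ends without commitment, (I1) shows that a suboptimal arm is still active. By (I2),

$$\Delta_{\min}\le\tfrac98\varepsilon. \tag{11}$$

Thus $B\lesssim L+L/(K\Delta_{\min})$, even when vetoes are ignored. Step 2 then costs $\lesssim KL+L/\Delta_{\min}\lesssim\sum_{k\ne*}L/\Delta^k$, which proves item 1 of Proposition 1.

### B.3 A full budget suffices to commit

Let $\mathcal M$ be linear and $\mu\in[0,1]^K$. Call a phase *late* if $\varepsilon<1/(100KV)$. By (8), a late phase has $\varepsilon\le\mu^*$.

For $\nu\in\mathcal P$ in a late phase, define $\tilde\nu=(\mu^*/\nu^*)\,\nu\in\mathcal H$. Since $g^*=\varepsilon$, (I3) gives $\mu^*/\nu^*\in[\frac89,\frac87]$. So $\tilde\nu$ orders the arms as $\nu$ does, $\tilde\nu^*=\mu^*$, and $U_T(\tilde\nu)\le2U_T(\nu)$. The identity

$$\tilde\nu-\mu=\frac{\mu^*}{\nu^*}\Big(\nu-\mu-(\nu^*-\mu^*)\frac\mu{\mu^*}\Big)$$

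and $0\le\mu^k\le\mu^*$ give

$$|\tilde\nu^k-\mu^k|\le\tfrac87\big(|\nu^k-\mu^k|+|\nu^*-\mu^*|\big). \tag{12}$$

We will combine (12) with $g^*\le g^k$.

**Lemma 3.** *If step 2 of a late phase ends with $B\ge L/(K\varepsilon)$, the algorithm commits.*

*Proof.* Otherwise arm $*$ is suboptimal in some $\nu\in\mathcal P$. Then $h=\tilde\nu-\mu$ has $h^*=0$ and $h^j>\Delta^j$ for some $j$. By (I3) and (12), $(\bar h^k)^2\le(h^k)^2\le168K\varepsilon g^k$.

For an inactive arm, (I1) gives $(\bar h^k)^2/(2\Delta^k)\le96K\varepsilon$. For an active suboptimal arm, the same ratio is at most $\Delta^k/2\le\varepsilon$. Now (7) applied to $\mu+\bar h$ gives $1/V\le96K\varepsilon$, so the phase is not late. ∎

Without vetoes, the algorithm therefore never goes beyond the first late phase. With (10), this proves item 2 of Proposition 1.

### B.4 Every late veto yields a decoy

Let $\gamma=C/(48K)$, with $C\ge500$ large enough for the algorithm to be $C$-safe. Assume (1).

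**Lemma 4.** *If a late phase $\varepsilon$ ends without commitment, then*

$$\frac1\varepsilon\le\Gamma_T(\mu,\gamma/200)\,e^{(\beta+\zeta^2)/8}.$$

*Proof.* By Lemma 3, step 2 ended with $B<L/(K\varepsilon)$ and a veto by some $\nu$. The first condition in (3) gives

$$U_T(\tilde\nu)\le\frac{2B}\gamma<\frac{96L}{C\varepsilon}<\frac L{5\varepsilon}.$$

By (I3) and (12), $|\tilde\nu^k-\mu^k|\le\frac27g^k$. This is below $\Delta^k/3$ for inactive arms, and at most $1/3$ for all arms. So $\tilde\nu$ and $2\tilde\nu-\mu$ both lie in $\mathcal M$.

The best arm of $\tilde\nu$ is active. Hence every active arm has $\Delta^k(\tilde\nu)\le(\frac98+\frac47)\varepsilon<2\varepsilon$. Its term in $U_T(\tilde\nu)$ cannot be $L/\Delta^k(\tilde\nu)$, which would exceed $L/(2\varepsilon)$. So the term is $T\Delta^k(\tilde\nu)$, and by (11) and (1),

$$\Delta^k(\tilde\nu)\le\frac L{5\varepsilon T}\le\frac{\Delta_{\min}}4 .$$

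This also applies to arm $*$, so $|\tilde\nu^k-\mu^*|\le\Delta_{\min}/4$ for every active arm. Inactive arms have $\tilde\nu^k<\mu^*-\frac23\Delta^k$. Thus $\tilde\nu$ is a decoy, and its tied arms are exactly the active suboptimal arms. By (2) and (I2), $a(\tilde\nu)\le\varepsilon<1/(4V)$.

It remains to bound $b(\tilde\nu)$. The two conditions in (3) and the definition of $\zeta$ give, for all $k$,

$$\gamma U_T(\nu)(\nu^k-\mu^k)^2\le2(\beta+\zeta^2)g^k .$$

By (12), $\gamma U_T(\tilde\nu)(\tilde\nu^k-\mu^k)^2\le25(\beta+\zeta^2)g^k$. Inactive arms have $2\Delta^k(\tilde\nu)\ge g^k$ by (I1). Hence $\gamma U_T(\tilde\nu)b(\tilde\nu)\le25(\beta+\zeta^2)$, and the claim follows from the definition of the toll. ∎

*Proof of Theorem 2(b).* Let $\varepsilon$ be the last phase started. The preceding phase, if there is one, either was not late or falls under Lemma 4. So

$$\frac1\varepsilon\le200KV+2\,\Gamma_T(\mu,\gamma/200)\,e^{(\beta+\zeta^2)/8}.$$

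Insert this in (10) and take expectations using (9). ∎

## C Proofs for the Examples

### C.1 Proof of Corollary 1

Here $\delta=x^6$, so $V^3/8\le1/\delta\le V^3/3$. Thus $T\ge(16CV^3)^6$ implies (1).

For item 1, $T$ is large and $C/V\le1/200$, so $2\eta\le\frac12T^{-C/V}$. Then (4) gives

$$R_T(\mu)\ge\frac{T^{-C/V}}\delta\ge\frac{V^{5/2}}8,$$

while $VL\le\frac12V^2\ln V$.

For item 2, put $u=CL/V\ge c\ln V$. Condition (1) holds because $T\ge V^{200c}$. Theorem 2(b) and (c) give, for a universal $c'>0$,

$$\frac{R_T(\mu)}{VL}\lesssim1+\sqrt L\,V^2e^{-c'u}\le1+V^{5/2}\sqrt u\,e^{-c'u}.$$

This is bounded when $c$ is large enough. Item 3 is Proposition 1. ∎

### C.2 Proof of Proposition 2

The lower bound is (4). For the upper bound, let $\phi(\theta)=e^\theta$ for $\theta\le0$ and $\phi(\theta)=1+\theta$ for $\theta\ge0$. Fix $0<z'<z$ and choose $\theta$ with $\phi(-\theta)=z'$, so that $\phi(\theta)=\psi(z')$. Let $m=\lceil C^{1/4}\rceil$, $\sigma^2=1+1/m$ and $n=\lceil32L/x^2\rceil$.

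**The algorithm.** Pull each arm $\lceil8m^2L\rceil$ times. If some average is farther than $x+1/m$ from the corresponding entry of $(1,1,0)$, switch to a fresh run of UCB. Otherwise set $w=0$ and repeat the following.

- If $w<\theta$, make a *direct step*. Pull arm 1 $m$ times and arm 2 once. Let $Y$ be the average of these rewards of arm 1 minus the reward of arm 2. Add $\delta(Y-\delta/2)/\sigma^2$ to $w$.
- If $w\ge\theta$, make an *indirect step*. Pull arm 3, observe $X$, and add $x(X-x/2)$ to $w$.

The loop has two exits. If after $j$ direct steps the average of the $Y$'s exceeds $8\sqrt{L/j}$ in absolute value, switch to UCB. After $n$ indirect steps, commit to arm 1 if the average of the $X$'s is at least $x/2$, and switch to UCB otherwise.

**Concentration.** Write the true instance as $\xi=(u,u-\alpha y,y)$, and let $U=U_T(\xi)$. Outside an event of probability $O(T^{-3})$:

- the initial averages have error at most $1/m$;
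- for every $j\le T$, the average of the first $j$ values of $Y$ has error at most $4\sqrt{L/j}$;
- the average of the first $n$ values of $X$ has error at most $x/2$.

The exceptional event contributes $O(\min\{1,U\})$ to the regret, and we disregard it.

**Time spent on each kind of step.** The successive values of $w$ are distributed as a Brownian motion $W$ with drift $v=2y/x-1$ and variance 2, observed after steps of duration $\delta^2/(2\sigma^2)$ (direct) or $x^2/2$ (indirect). For $v\ne0$, the expected occupation density of $W$ at level $r$ is $\min\{1,e^{vr}\}/|v|$. So the expected time below $\theta$ is $\phi(\theta)$ when $v=1$. The expected time above $\theta$ is $\phi(v\theta)/v^2$ when $v<0$.

Fix $\kappa>0$ and let $|v|\le2$. The step durations tend to zero. So at any time within a step, $W$ is within $\kappa$ of its value at the start of the step, with conditional probability $1-o(1)$. The expected total duration of direct steps is therefore at most $1+o(1)$ times the expected time below $\theta+\kappa$. The same holds for indirect steps and the time above $\theta-\kappa$. Letting $\kappa\to0$,

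$$\mathbb E[\#\text{direct steps}]\le(\psi(z')+o(1))\frac2{\delta^2}\qquad\text{if }y=x, \tag{13}$$

$$\mathbb E[\#\text{indirect steps}]\le(z'+o(1))\frac2{x^2}\qquad\text{uniformly over }|y|\le x^2. \tag{14}$$

**Safety.** The initial pulls and UCB together cost $O(m^2U)=o(C)\,U$. The loop is entered only if $\|\xi-(1,1,0)\|_\infty\le x+2/m$. In that case arm 3 has gap $1+o(1)$, and $U\ge(1-o(1))L$. A commitment implies $y\ge0$, so it is to an optimal arm.

Direct steps are free if $y=0$. Otherwise there are at most $1+144L/(\alpha y)^2$ of them, so they cost $O(mU)=o(C)\,U$.

For indirect steps we distinguish two cases.

- If $|y|\le x^2$, then (14) and $CLx^2/2\to z$ bound their cost by $(z'/z+o(1))\,CU$.
- If $|y|>x^2$, the gap between arms 1 and 2 lies in $[x^7,x^5]$. Then (1) gives $U\ge L/x^5$, and the cost is $O(n)=O(U)$.

All these bounds are uniform in $\xi$. Since $z'<z$, the algorithm is eventually $C$-safe.

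**Regret at $\mu$.** The loop is entered, and the second exit leads to a commitment. The initial pulls and indirect steps cost $O(m^2L+n)=O(x^{-4})=o(1/\delta)$. By (13), the direct steps cost at most $(\psi(z')+o(1))\,2/\delta$.

The first exit requires $j>16L/\delta^2$, and hence $W_s<\theta$ at some time $s\ge3L$. The process $e^{-W_s/2}$ is a supermartingale with mean $e^{-s/4}$, so this has probability at most $e^{\theta/2}T^{-3/4}$. The resulting run of UCB costs $O(L/\delta)$, which contributes $o(1/\delta)$ in expectation. Letting $z'\uparrow z$ completes the proof. ∎

### C.3 Proof of Proposition 3

The instances $\nu=(1,1,x)$ and $\lambda=(1,1+\delta,0)$ lie in the closure of $\mathcal M$, so safety holds at both. At $\nu$ it gives $\mathbb E_\nu N_T^3\le CL/(1-x)^2\le2CL$. Hence $\mathbb P_\nu(N_T^3>8CL)\le1/4$.

Suppose that $R_T(\mu)<1/(16\delta)$. Then $\mathbb E_\mu N_T^2\le1/(16\delta^2)$, so $\mathrm{KL}(\mathbb P_\mu,\mathbb P_\nu)\le1/32$. By Pinsker's inequality, the total variation distance is at most $1/8$. The event

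$$E=\{N_T^2\le\delta^{-2},\ N_T^3\le8CL\}$$

therefore has $\mathbb P_\mu(E)\ge1-\frac1{16}-\frac14-\frac18>\frac12$.

On $E$, arm 1 is pulled at least $T/2$ times, by (1). Since $U_T(\lambda)\le2L/\delta$, safety at $\lambda$ gives

$$\mathbb P_\lambda(E)\le\frac{4CL}{T\delta^2}\le T^{-1/3}.$$

Use (5) with $h=\lambda-\mu$. Since $x^2\le2/V\le1/(200C)$, on $E$ we have $J\le2+4CLx^2\le2+L/50$. As $Z_1Z_{-1}=e^{-2J}$, Cauchy–Schwarz gives

$$\frac12<\mathbb P_\mu(E)=\mathbb E_\mu\big[\mathbf 1_E\,e^J\sqrt{Z_1Z_{-1}}\big]\le e^2T^{1/50}\sqrt{\mathbb P_\lambda(E)}\le e^2T^{1/50-1/6}.$$

But $\delta\le1/200$ and (1) imply $T>e^{50}$, a contradiction.

For the upper bound, run Algorithm 1 without vetoes and consider the first phase with $\varepsilon<x^2/200$. By (I3), after step 2 every plausible instance has a positive third coordinate, so arm 1 beats arm 2 in it. Arm 3 is inactive by (I2), so by (I1) it is optimal in no plausible instance. The algorithm commits, and (10) bounds its regret by $cL/x^2\lesssim VL$. ∎
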